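# A short proof of the policy-mistake bound for the kd-CPAC reinforcement learning algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper gives a short, self-contained proof of the main theorem of Zhu and Zhao, which bounds the policy-mistake count of their algorithm kd-CPAC on continuous deterministic systems. The original argument counts all stored samples. We count only the steps at which the value estimate drops sharply along the trajectory, and a single packing lemma does this. The published bound is obtained with its exact constants for every discount factor $\gamma\ge 1/2$. For every $\gamma<1/2$ it can fail as printed, and we prove it with two factors rounded up. An example shows that the original sample count is false, so the new argument also closes a gap.

**Keywords** Reinforcement learning · Probably approximately correct · Policy-mistake count · Packing

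## 1 Introduction

An online reinforcement learning (RL) algorithm has to control a system while it is still learning about it. The probably approximately correct (PAC) principle measures the cost of this learning by the number of steps at which the algorithm is not near-optimal.

Several such guarantees are known for continuous states. Kakade et al. [1] and Pazis and Parr [2] treat stochastic systems through covers of the state space. Bernstein and Shimkin [3] treat deterministic systems with known continuity constants. Zhu and Zhao [4] propose kd-CPAC, which does not need those constants, and bound its mistakes in their Theorem 1. Theirs is the only earlier proof of that theorem known to us. It bounds the number of samples in a neighborhood, deduces a bound on the whole data set through a lemma of [1], and analyzes the periods between "escape events", during which the policy is frozen.

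In this paper, we dispense with the size of the data set, the escape events and the frozen policies. We follow one scalar sequence, the estimated value of the current state. Each sharp drop of this sequence defines an interval of values, and drops at nearby states under the same action define well-separated intervals. This limits the number of drops, and every mistake occurs shortly before one of them.

Some ingredients are borrowed. Charging progress to a fixed decrease of an optimistic estimate is the idea behind Delayed Q-learning [5], carried to continuous spaces by Grande et al. [6]. Propagating Bellman errors along the actual trajectory is standard in regret analysis; Yang et al. [7] combine it with a covering argument for finite-horizon deterministic systems. The continuity and optimism estimates come from [3] and [4], and both are proved here in full. Our contribution is the interval count of Lemma 3 and the deduction of the theorem from it.

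Section 2 fixes the notation. Section 3 recalls the algorithm and states the results, which are proved in Sect. 4. Section 5 contains counterexamples that the proof does not use, and Sect. 6 concludes.

## 2 Formulation of online reinforcement learning

The system has a state space $S$ with metric $d$, a finite action set $A$, a reward function $R(s,a)\in[r_{\min},r_{\max}]$ and a transition function $F(s,a)$. The discount factor is $\gamma\in(0,1)$. Put
$$V_{\max}=\frac{r_{\max}}{1-\gamma},\qquad V_{\rm b}=\frac{r_{\max}-r_{\min}}{1-\gamma}.$$
Subtracting $r_{\min}$ from all rewards shifts every return and every estimate below by the same constant, and leaves the run unchanged. So we take $r_{\min}=0$, and then $V_{\max}=V_{\rm b}$.

The optimal value $V(s)$ is the supremum of the discounted return over all action sequences from $s$. With $Q(s,a)=R(s,a)+\gamma V(F(s,a))$, we have $V(s)=\max_aQ(s,a)$.

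An algorithm generates an infinite trajectory with $r_t=R(s_t,a_t)$ and $s_{t+1}=F(s_t,a_t)$. Its return from time $t$ is
$$J_t=\sum_{k\ge t}\gamma^{k-t}r_k=r_t+\gamma J_{t+1}\ge0 .$$

**Definition 1** *(Policy-mistake count)* [3] $\mathrm{PMC}(\varepsilon)$ is the number of times $t\ge0$ at which $J_t<V(s_t)-\varepsilon$.

## 3 The kd-CPAC algorithm and its mistake bound

The hypothesis on the system is that of [3, 4].

**Assumption 1** *(Continuity)* There are constants $\alpha,\beta\ge0$ such that, for all states $s,\tilde s$ and actions $a$,
$$|R(s,a)-R(\tilde s,a)|\le\alpha\, d(s,\tilde s),\qquad d(F(s,a),F(\tilde s,a))\le\beta\, d(s,\tilde s).$$

As in [4], define
$$\bar\omega(z)=\begin{cases}\dfrac{\alpha z}{1-\gamma\beta},&\gamma\beta<1,\\[3mm] 2\beta\Big(\dfrac{\alpha z}{\gamma\beta-1}\Big)^{\theta}V_{\rm b}^{1-\theta},&\gamma\beta>1,\end{cases}$$
where $\theta=\log_\beta(1/\gamma)$. No value is assigned in [4] when $\gamma\beta=1$; in that case any larger $\beta$ may be used.

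**Lemma 1** *If $d(s,\tilde s)\le z$, then $|V(s)-V(\tilde s)|\le\bar\omega(z)$.*

### 3.1 Data set and data-based Q-iteration

The algorithm has two parameters, $\delta>0$ and $\varepsilon_{\rm K}>0$. Let $D_t$ be the set of samples $(\hat s,\hat a,\hat r,\hat s')$ stored before step $t$, with $D_0=\emptyset$. Let $C_t(s,a)$ consist of those with $\hat a=a$ and $d(s,\hat s)\le\delta$. Kd-trees serve only to retrieve this set. For bounded $g:S\times A\to\mathbb R$, put
$$(\mathcal T_tg)(s,a)=\begin{cases}\min\limits_{C_t(s,a)}\big[\hat r+\gamma\max\limits_{a'}g(\hat s',a')\big],&C_t(s,a)\neq\emptyset,\\ V_{\max},&\text{otherwise.}\end{cases}\tag{1}$$
Minima and maxima preserve order and are nonexpansive in the supremum norm, so $\mathcal T_t$ is an order-preserving $\gamma$-contraction. Let $\hat Q_t$ be its fixed point and $\hat V_t(s)=\max_a\hat Q_t(s,a)$.

Step $t$ of kd-CPAC is as follows.

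1. Play any $a_t$ maximizing $\hat Q_t(s_t,\cdot)$, and observe $r_t$ and $s_{t+1}$.
2. Call the observation *known* if some sample in $C_t(s_t,a_t)$ satisfies $|\hat V_t(\hat s')-\hat V_t(s_{t+1})|\le\varepsilon_{\rm K}$.
3. If it is known, set $D_{t+1}=D_t$. Otherwise, obtain $D_{t+1}$ by adding $(s_t,a_t,r_t,s_{t+1})$.

The estimates decrease with time and stay nearly optimistic.

**Lemma 2** *With $\rho=\alpha\delta+\gamma\bar\omega(\beta\delta)$, we have, for all $t$,*
$$Q-\frac{\rho}{1-\gamma}\le\hat Q_{t+1}\le\hat Q_t\le V_{\max}.$$

### 3.2 Critical steps

Let $\eta=\alpha\delta+\gamma\varepsilon_{\rm K}$, and define
$$u_t=\hat V_t(s_t)-\frac{\eta}{1-\gamma},\qquad x_t=u_t-J_t,\qquad W=V_{\rm b}-\frac{\eta}{1-\gamma}.$$
Thus $x_t$ is the amount by which the algorithm overestimates its own return, beyond a fixed tolerance. Lemma 2 gives $x_t\le u_t\le W$. Fix a horizon error $\varepsilon_{\rm H}\in(0,V_{\rm b}]$.

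**Definition 2** *(Critical step)* Step $t$ is *critical* if $x_t>\varepsilon_{\rm H}$ and $x_t>\gamma x_{t+1}$. To such a step we attach the nonempty interval
$$I_t=\Big[J_{t+1}+x_{t+1},\ J_{t+1}+\frac{x_t}{\gamma}\Big)=\Big[u_{t+1},\ \frac{u_t-r_t}{\gamma}\Big).\tag{2}$$

The right end of $I_t$ is the next value that $u_t$ predicts, and the left end is the next value actually found.

**Definition 3** *(Largest minimal cover)* [1] A subset of $S$ is a $\delta$-cover if every state is within distance $\delta$ of one of its points. It is minimal if no proper subset is a $\delta$-cover. The largest size of a minimal $\delta$-cover is denoted by $N_\delta$ and is assumed finite. We write $M=N_\delta|A|$.

**Lemma 3** *A closed interval of length $\varepsilon_{\rm K}$ meets $I_t$ for at most $M$ critical steps $t$.*

### 3.3 Main theorem

**Theorem 1** *Under Assumption 1, let $N_{\rm c}=\lfloor V_{\rm b}/\varepsilon_{\rm K}\rfloor$ and*
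$$\varepsilon=\frac{2\alpha\delta+\gamma\bar\omega(\beta\delta)}{1-\gamma}+\frac{\gamma}{1-\gamma}\varepsilon_{\rm K}+\varepsilon_{\rm H}.$$
*For every $\gamma\in(0,1)$, kd-CPAC satisfies*
$$\mathrm{PMC}(\varepsilon)\le N_\delta\Big\lceil\frac{V_{\rm b}}{\varepsilon_{\rm K}}\Big\rceil|A|\,\Big\lceil\log_{1/\gamma}\frac{V_{\rm b}}{\varepsilon_{\rm H}}\Big\rceil.\tag{3}$$
*For $\gamma\ge1/2$, it satisfies*
$$\mathrm{PMC}(\varepsilon)\le N_\delta N_{\rm c}|A|\log_{1/\gamma}\frac{V_{\rm b}}{\varepsilon_{\rm H}}.\tag{4}$$

Inequality (4) is Theorem 1 of [4] exactly as printed, and (3) differs from it only by rounding. The condition on $\gamma$ cannot be relaxed, because Sect. 5.1 gives a counterexample to (4) for each $\gamma<1/2$.

## 4 Theoretical proof

We begin with the two standard estimates.

*Proof (Lemma 1)* Apply the same action sequence from $s$ and from $\tilde s$. After $k$ steps the states are within $\beta^kz$ of each other. Hence, for every integer $n\ge0$,
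$$|V(s)-V(\tilde s)|\le\alpha z\sum_{k<n}(\gamma\beta)^k+\gamma^nV_{\rm b}.$$
If $\gamma\beta<1$ or $\alpha z=0$, let $n\to\infty$. Otherwise put $\lambda=\alpha z/((\gamma\beta-1)V_{\rm b})$, so that $\bar\omega(z)=2\beta\lambda^\theta V_{\rm b}$. If $\lambda>1$, take $n=0$. If $\lambda\le1$, take the largest $n$ with $\lambda\beta^n\le1$. The right side is then at most $(\lambda\beta^n+1)\gamma^nV_{\rm b}\le2\gamma^nV_{\rm b}$, and $\gamma^n=\gamma^{-1}\beta^{-(n+1)\theta}\le\beta\lambda^\theta$. □

*Proof (Lemma 2)* Iterating $\mathcal T_t$ shows that $\mathcal T_tg\le g$ implies $\hat Q_t\le g$, and that $\mathcal T_tg\ge g$ implies $\hat Q_t\ge g$. We use this three times.

First, $\mathcal T_tV_{\max}\le V_{\max}$, so $\hat Q_t\le V_{\max}$.

Second, for $g=\hat Q_t$ every bracket in (1) is therefore at most $V_{\max}$, so a new sample cannot raise (1). Thus $\mathcal T_{t+1}\hat Q_t\le\hat Q_t$, and $\hat Q_{t+1}\le\hat Q_t$.

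Third, Assumption 1 and Lemma 1 give $\hat r+\gamma V(\hat s')\ge Q(s,a)-\rho$ for every sample in $C_t(s,a)$. Since also $V_{\max}\ge Q$, the function $g=Q-\rho/(1-\gamma)$ satisfies $\mathcal T_tg\ge g$ for every $t$. □

Next comes the packing argument.

*Proof (Lemma 3)* If observation $t$ is known, then $\hat V_{t+1}=\hat V_t$, and the sample that makes it known gives
$$\hat V_t(s_t)=\hat Q_t(s_t,a_t)\le\hat r+\gamma\hat V_t(\hat s')\le r_t+\gamma\hat V_{t+1}(s_{t+1})+\eta .$$
This says that $x_t\le\gamma x_{t+1}$. So the observation of every critical step is stored.

Let $t<k$ be critical steps with $a_t=a_k$ and $d(s_t,s_k)\le\delta$. The sample from step $t$ lies in $C_k(s_k,a_k)$, and $\hat V_k\le\hat V_{t+1}$ by Lemma 2. Hence
$$\hat V_k(s_k)\le r_t+\gamma\hat V_k(s_{t+1})\le r_k+\alpha\delta+\gamma\hat V_{t+1}(s_{t+1}),$$
which rearranges to
$$\frac{u_k-r_k}{\gamma}\le u_{t+1}-\varepsilon_{\rm K}.$$
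By (2), every point of $I_k$ lies more than $\varepsilon_{\rm K}$ below every point of $I_t$.

So, among the critical steps whose intervals meet the given interval, those with a common action have states pairwise more than $\delta$ apart. Extend these states to a maximal set with that property. It is a $\delta$-cover by maximality, and it is a minimal cover because each of its points is covered only by itself. Each action therefore contributes at most $N_\delta$ steps. □

The theorem now follows by counting.

*Proof (Theorem 1)* Write $h=\varepsilon_{\rm H}$, so that $\varepsilon=(\rho+\eta)/(1-\gamma)+h$. Lemma 2 gives $V(s_t)-J_t\le x_t+\varepsilon-h$. It therefore suffices to bound
$$m=\#\{t:x_t>h\}.$$
We may assume $W>h$, since otherwise $m=0$.

Each $I_t$ has left end at most $W$ and a positive right end, so it meets $[0,W]$. Cover $[0,W]$ by $\lceil W/\varepsilon_{\rm K}\rceil$ closed intervals of length $\varepsilon_{\rm K}$. By Lemma 3,
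$$\#\{\text{critical steps}\}\le M\lceil W/\varepsilon_{\rm K}\rceil.\tag{5}$$
If $x_t>h$ and $t$ is not critical, then $x_{t+1}\ge x_t/\gamma>h$. This cannot happen at $n=\lceil\log_{1/\gamma}(V_{\rm b}/h)\rceil$ consecutive steps, because $x_{t+n}\le V_{\rm b}$. So whenever $x_t>h$, one of $t,\dots,t+n-1$ is critical. Hence $m\le nM\lceil W/\varepsilon_{\rm K}\rceil$, which proves (3).

It remains to remove the rounding when $\gamma\ge1/2$. In this case $W\le V_{\rm b}-\varepsilon_{\rm K}$, so $1\le\lceil W/\varepsilon_{\rm K}\rceil\le N_{\rm c}$. Put $y_t=\max(x_t,h)$. Let $\ell_t=x_t/\gamma-y_{t+1}>0$ if $t$ is critical, and $\ell_t=0$ otherwise.

For critical $t$, the number $\ell_t$ is the length of $[J_{t+1}+y_{t+1},\,J_{t+1}+x_t/\gamma)$, which lies in $I_t\cap[h,2W]$ by (2). By Lemma 3, no point belongs to more than $M$ of these intervals. So
$$\sum_t\ell_t\le M(2W-h).\tag{6}$$

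If $x_t\le h$, then $y_t\le y_{t+1}$. If $x_t>h$, then $y_t\le\gamma(y_{t+1}+\ell_t)\le\gamma(1+\ell_t/h)\,y_{t+1}$. Multiply these inequalities over $t$, using $y_0\ge h$ and $y_t=h$ for all large $t$, to get
$$\gamma^{-m}\le\prod_t\Big(1+\frac{\ell_t}{h}\Big).$$
By (5), at most $MN_{\rm c}$ factors differ from 1. The arithmetic–geometric mean inequality and (6) give
$$\gamma^{-m}\le\Big(\frac{2W+(N_{\rm c}-1)h}{N_{\rm c}h}\Big)^{MN_{\rm c}}\le\Big(\frac{V_{\rm b}}{h}\Big)^{MN_{\rm c}}.$$
The last step holds because $h<W\le V_{\rm b}-\varepsilon_{\rm K}$ and $(N_{\rm c}+1)(V_{\rm b}-\varepsilon_{\rm K})\le N_{\rm c}V_{\rm b}$. Taking logarithms proves (4). □

## 5 Examples

Three examples explain where we depart from [4]. In all of them, $[r_{\min},r_{\max}]=[0,1]$ and ties go to the action with the lowest index.

### 5.1 Small discount factors

Let $S=[0,\delta]$, $F(s,a)=s$ and $A=\{1,\dots,n+1\}$. The last action has reward 1 and the others have reward 0. Then $N_\delta=1$, $\alpha=0$, $\beta=1$, $V\equiv V_{\rm b}$ and $\varepsilon=\gamma\varepsilon_{\rm K}/(1-\gamma)+\varepsilon_{\rm H}$. The algorithm begins with actions $1,\dots,n$, so
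$$V(s_0)-J_0\ge(1-\gamma^n)V_{\rm b}.$$

For any $\gamma<1/2$, we can choose $\varepsilon_{\rm K}$ slightly above $V_{\rm b}$ and $\varepsilon_{\rm H}$ small so that $\varepsilon<V_{\rm b}$. For large $n$, step 0 is a mistake. But $N_{\rm c}=0$, so (4) fails, even if its logarithm is rounded up.

Rounding up only the other factor is not enough either. Take $n=1$, $\gamma=1/20$ and $\varepsilon_{\rm K}=\varepsilon_{\rm H}=V_{\rm b}/2$. Then $\varepsilon=10V_{\rm b}/19$ and step 0 is a mistake, while the right side of (4) is $\log_{20}16<1$.

### 5.2 The number of stored samples

Lemma 4 of [4] asserts that $|C_t(s,a)|\le N_{\rm c}$, and the original proof deduces $|D_t|\le N_\delta N_{\rm c}|A|$. Both claims fail, because estimates that differ when a sample is stored can become equal later.

Take one action, $\gamma=1/2$ and $\varepsilon_{\rm K}=1/4$, so that $N_{\rm c}=8$. In an interval $S$ of length $(6n+1)\delta$, place intervals $X_1,\dots,X_n,Y_1,\dots,Y_n,P$ of length $\delta$, separated by gaps of $2\delta$. The reward is 1 on $P$ and 0 on the others. Prescribe a trajectory of distinct points that visits, for $j=1,\dots,n$ in turn,
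$$X_1Y_jP\quad X_2Y_jP\quad\cdots\quad X_nY_jP\quad Y_jY_j .$$
Extend $R$ and $F$ piecewise linearly, so that Assumption 1 holds. During this trajectory, $\hat V_t$ is nonnegative and constant on each listed interval, and $\hat V_t(P)\ge1$.

Before the transition $Y_j\to Y_j$, all samples from $Y_j$ lead to $P$, so $\hat V_t(Y_j)\ge1/2$. At that transition, $\hat V_t(Y_j)=\hat V_t(P)/2$ differs from $\hat V_t(P)$ by at least $1/2$. The transition is therefore stored, and $\hat V_t(Y_j)=0$ from then on.

When $X_i\to Y_j$ is observed, all earlier samples from $X_i$ lead to $Y_1,\dots,Y_{j-1}$, which have estimate 0. So all $n^2$ such transitions are stored, $n$ of them in each $X_i$. On the other hand, $N_\delta=O(n)$, since a minimal cover of $S$ has at most two points in any interval of length $2\delta$. Both claims fail for large $n$.

### 5.3 Episodic running

Theorem 2 of [4] is presented as a consequence of the mistake bound and the sample count. It asserts that an episodic run stops within $N_\delta N_{\rm c}|A|$ episodes with a near-optimal policy. We do not prove it, and it is false without a condition on the episode length.

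Take $S=[0,1]$, $\delta<1$, $F\equiv1$, two actions with rewards 0 and 1, and episodes of one step from $s_0=0$. The third episode stores nothing, so the run stops. No sample lies within $\delta$ of state 1, so the final policy plays the zero-reward action there forever. It loses $\gamma V_{\rm b}$ from $s_0$, although $\varepsilon$ can be made arbitrarily small.

## 6 Conclusion

The mistake bound of kd-CPAC follows from the monotonicity and near-optimism of its estimates, together with one packing of the critical steps. This gives the published inequality for $\gamma\ge1/2$, which is exactly the range where it holds for all systems and parameters, and its rounded form for every $\gamma$. No bound on the number of stored samples is needed.
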